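# Near-Optimal Runtimes for Any Number of Objectives via Dynamic Population Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Runtime guarantees for multi-objective evolutionary algorithms typically multiply the population size needed to store the Pareto front by the time needed to optimize one objective. A growing population is known to avoid this product on two bi-objective benchmarks. We show that it does so on whole classes of problems, for any constant number $m$ of objectives, once the NSGA-II is given a suitable crowding distance. The resulting *dyadic NSGA-II* has no parameter related to the population size. If the objectives take values in $[0..W]$ and all $\varepsilon$-constraint subproblems can be hill-climbed with success probability $p$, it covers the Pareto front in $\tilde O(W^{m-1}/p)$ expected evaluations. For two objectives, this is essentially the fitness-level bound for a single subproblem. It finds the $M$ Pareto optima of many-objective OneMinMax and COCZ in $O(M\log^2 n)$ evaluations, and those of many-objective OneJumpZeroJump in $\tilde O(M+n^k)$. On dense linear problems with a $d$-dimensional front, it reaches constant additive error in $O(n^d\log^2 n)$ evaluations. This is within a factor of $O(\log^2 n)$ of the output size, whereas mutation-based algorithms with a static population need $\Omega(n^{d+1}/\log n)$. Finally, it approximates the whole front of the bi-objective spanning tree problem with bounded weights at nearly the cost of evolving one minimum spanning tree.

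## 1 Introduction

A problem with conflicting objectives has many optimal trade-offs, and a decision maker would like to see all of them, or a representative selection. Multi-objective evolutionary algorithms (MOEAs) such as the NSGA-II [Deb et al., 2002] compute these trade-offs in a single run. One hopes that the solutions in the population help each other, so that this run is much cheaper than one single-objective run per trade-off.

Most runtime guarantees do not reflect this hope. They have the form of a product: a population large enough for the Pareto front, times a number of iterations that suffices for one objective [Wietheger and Doerr, 2024]. Doerr, Krejca, and Wietheger [2025] showed that the product can be avoided by letting the population grow. Their *dynamic NSGA-II* doubles its population at regular intervals and gains a factor of almost $n$ on the bi-objective OneMinMax and OneJumpZeroJump benchmarks. They asked whether this advantage persists on other problems, such as LOTZ.

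Their analysis rests on two properties of these benchmarks. First, the front is one-dimensional, so the crowding distance measures gaps. With more objectives it does not, and the NSGA-II fails to cover or even approximate simple fronts [Zheng and Doerr, 2024a; Tu et al., 2027]. Second, once the extreme solutions are found, every non-dominated individual is Pareto-optimal. This fails already on LOTZ, where a non-optimal offspring can be incomparable to its optimal parent and displace it.

**Our contribution.** We overcome both obstacles with the *dyadic crowding distance*. The classic NSGA-II protects the best individual in each objective. We apply this rule at every resolution: an individual is protected if it is the best solution of an $\varepsilon$-constraint subproblem with thresholds on a dyadic grid, and coarser grids have priority. A small population is then elitist for a coarse grid of subproblems. As the population grows, the grid is refined, and each new subproblem starts close to its optimum.

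We combine this selection with the doubling schedule of Doerr et al., repeated with growing budgets (Algorithm 1). Table 1 summarizes our results.

- We prove a general guarantee for all problems whose $\varepsilon$-constraint subproblems have no local optima, whatever the shape of the front (Theorem 1). It saves a factor of almost $W$, the range of the objectives, and gives $O(n^2\log^2 n)$ on LOTZ.
- We bound the runtime on the four standard many-objective benchmarks (Theorem 6). On three of them, the bound is optimal up to a factor of $O(\log^2 n)$ among all mutation-based algorithms (Theorem 10). On the fourth, the product becomes a sum.
- We approximate dense linear problems, which include random instances with bounded integer coefficients, in time nearly linear in the size of the output (Theorem 8). With a static population, no selection rule achieves this by mutation (Theorem 10).
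- We approximate the entire front of bi-objective spanning tree problems with bounded weights in $O(n^2\log^2 n)$ evaluations, where $n$ is the number of edges (Theorem 9).

These results concern the modified selection. We do not settle the runtime of the dynamic NSGA-II with its original crowding distance on LOTZ.

| Problem | Additive error | Without growth schedule | Dyadic NSGA-II | Lower bound |
|---|---|---|---|---|
| $p$-unimodal, range $W$ | $0$ | $\tilde O(W^m/p)$ | $\tilde O(W^{m-1}/p)$ | nearly tight for $m=2$ |
| $m$OMM, $m$COCZ | $0$ | $O(n^{d+1}\log n)$ | $O(n^d\log^2 n)$ | $\Omega(n^d)$ |
| $m$LOTZ | $0$ | $O(n^{2d+1})$ | $O(n^{d+1}\log^2 n)$ | $\Omega(n^{d+1})$ |
| $m$OJZJ$_k$ | $0$ | $O(n^{d+k})$ | $O(kn^k\log n+M\log^2 n)$ | $M$ |
| dense linear | $O(1)$ | $\Omega(n^{d+1}/\log n)$ | $O(n^d\log^2 n)$ | $\Omega(n^d)$ |
| spanning trees, weights $\le w$ | $w-2$ | $O(n^2\lvert V\rvert\log n)$ for $w=2$ | $O(n^2\log^2 n)$ | |

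*Table 1: Expected numbers of evaluations. The front has $M$ points and dimension $d$, with $d=m/2$ for the benchmarks. In the third column, the first entry is the usual fitness-level estimate, the next three are from [Wietheger and Doerr, 2024], the fifth is Theorem 10, and the last is from [Tavassoli Kejani et al., 2026]. Lower bounds refer to mutation-based algorithms.*

## 2 Related Work

Apart from [Doerr et al., 2025], the only runtime analysis of an NSGA-II with dynamic population size that we know of is by Opris [2026a]. It obtains a speed-up of order $\sqrt n/\log n$ on a constructed bi-objective problem by adapting the population size to the number of non-dominated solutions.

Other mechanisms avoid the product on particular benchmarks. For two objectives, runtimes of $O(n\log n)$ on OneMinMax and $O(n^2)$ on LOTZ are known for diversity-based parent selection [Covantes Osuna et al., 2020] and for archives combined with one-point crossover [Bian et al., 2024]. The greedy algorithm of Laumanns et al. [2004] solves many-objective LOTZ in $\tilde O(Mn)$ evaluations with one-bit mutation. Crossover can speed up many-objective OneJumpZeroJump [Opris, 2026b]. We are not aware of an earlier MOEA with a runtime nearly linear in $M$ on OneMinMax or COCZ with more than two objectives, or of counterparts of Theorems 1 and 8.

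For many objectives, the truthful crowding distance [Zheng et al., 2024] repairs the NSGA-II when the population can hold all incomparable values. Tu et al. [2027] prove an approximation guarantee for it when the population size is $(1-o(1))M$, and ask about smaller sizes. Corollary 7 covers all sizes for our crowding distance.

The extreme points of the bi-objective spanning tree problem are found by the GSEMO [Neumann, 2007], the NSGA-II [Cerf et al., 2023], and the MOEA/D [Do et al., 2023]. Tavassoli Kejani et al. [2026] analyze how the GSEMO finds the whole front when there are very few distinct weights.

Our selection builds on several known ideas. The $\varepsilon$-constraint method is due to Haimes et al. [1971]. Grids in objective space are standard for approximation [Papadimitriou and Yannakakis, 2000; Laumanns et al., 2002], and Laumanns [2007] uses a hierarchy of grids to obtain an archive that converges in the limit. Reserving places for weighted sums is familiar from decomposition methods. The new step is to keep constrained optima on all grids, ordered by scale, so that the population size alone sets the resolution of the search.

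## 3 Preliminaries

We write $[a..b]$ for an interval of integers and $\log$ for the binary logarithm. The notation $\tilde O$ hides factors polylogarithmic in the bound. We maximize functions $f\colon\{0,1\}^n\to\mathbb Z^m$, where $m\ge2$ is a constant and $n$ is sufficiently large. A vector $u$ *weakly dominates* $v$ if $u\ge v$ in every entry, and *strictly dominates* $v$ if also $u\ne v$. The values of $f$ that are not strictly dominated by another value are the *Pareto optima*. They form the *Pareto front*.

*Bit-wise mutation* flips each bit independently with probability $1/n$. It flips exactly a prescribed set of $j\ge1$ bits with probability at least $1/(en^j)$.

### The Benchmarks

Let $m=2d$, and split the bit string into $d$ blocks of length $L=n/d$. Block $i$ determines objectives $2i-1$ and $2i$ [Laumanns et al., 2004; Zheng and Doerr, 2024a; 2024b].

- In $m$OMM (OneMinMax), they are the numbers of ones and of zeros.
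- In $m$LOTZ, they are the numbers of leading ones and of trailing zeros.
- In $m$OJZJ$_k$ (OneJumpZeroJump), where $2\le k\le L/2$, they are $g(u)$ and $g(L-u)$ for a block with $u$ ones. Here $g(u)=k+u$ if $u\le L-k$ or $u=L$, and $g(u)=L-u$ otherwise.

The benchmark $m$COCZ applies $m$OMM to the second half of the string, so that $L=n/(2d)$, and adds the number of ones in the first half to every objective. The front has $M=(L+1)^d$ points, except for $m$OJZJ$_k$, where $M=(L-2k+3)^d$.

### Runtime

A *population* is a multiset of search points. Its *error* is the least $\varepsilon$ such that for every Pareto optimum $z$, some member $x$ satisfies $f_j(x)\ge z_j-\varepsilon$ for all $j$. Error $0$ means that the population *covers* the front. The *runtime* for a given error is the number of evaluations until the parent population first attains it.

## 4 The Dyadic NSGA-II

Fix a finite set $\Lambda\subseteq\mathbb N_0^m$ of weight vectors that contains the zero vector and the unit vectors and does not depend on $n$. Each $\mu\in\Lambda$ defines a *criterion* $\mu\cdot f$. Theorem 1 holds for every such $\Lambda$, and the later theorems say which further vectors they use.

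**Dyadic crowding distance.** A *scale* is a number $\alpha\in\{1,2,4,\dots\}$. We write $\lceil a\rceil_\alpha=\alpha\lceil a/\alpha\rceil$. The *slack* of $x$ in a population $S$ is
$$s^S_\mu(x)=\max_{y\in S}\mu\cdot f(y)-\mu\cdot f(x).$$
To compare individuals *by $\mu$*, we compare $\mu\cdot f$, then the objective vectors lexicographically, and break remaining ties by an order that is fixed during the selection step. An individual $x$ is an *$\alpha$-leader* of $S$ if, for some $\mu\in\Lambda$, it is the best by $\mu$ in its *comparison set*
$$\{y\in S: s^S_\nu(y)\le\lceil s^S_\nu(x)\rceil_\alpha\text{ for all }\nu\in\Lambda\}.$$
The comparison set grows with $\alpha$, so every $2\alpha$-leader is an $\alpha$-leader. The *dyadic crowding distance* of $x$ is the supremum of the scales at which it is a leader, and $0$ if there is none. It can be computed in time $O(|S|^2)$ per scale.

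**Survival selection.** For $\lambda\in\Lambda$, let $R^\lambda$ consist of the members of $R$ that maximize $\lambda\cdot f$. In particular, $R^0=R$. The procedure $\mathrm{Select}(R,N)$ first *protects*, for each $\lambda\in\Lambda$, the $\lfloor N/|\Lambda|\rfloor$ leaders of $R^\lambda$ with the largest dyadic crowding distance in $R^\lambda$, or all leaders if there are fewer. It then fills the remaining places as the classic NSGA-II does.

Leaders are non-dominated in $R$. Indeed, an individual that strictly dominates $x\in R^\lambda$ lies in $R^\lambda$, belongs to the comparison set of $x$, and is better by every $\mu$. Thus we only change how an overfull first front is truncated. Our proofs use only the protected individuals, so any other rule may fill the remaining places.

**Offspring and growth.** As in [Doerr et al., 2025], we assume only that in each iteration, each parent undergoes bit-wise mutation with probability at least a constant $q>0$. Crossover may be used otherwise.

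> **Algorithm 1: The dyadic NSGA-II**
>
> 1. Let $P$ consist of four uniformly random individuals, and let $\tau:=4$.
> 2. For $N=4,8,16,\dots,\tau$, run a *phase* of $\tau/N$ iterations. Each iteration creates a population $Q$ of $N$ offspring and sets $P:=\mathrm{Select}(P\cup Q,N)$, except that the last iteration of the phase sets $P:=P\cup Q$.
> 3. Set $P:=\mathrm{Select}(P,4)$ and $\tau:=2\tau$, and go to line 2.

We call one execution of line 2 a *sweep*. A sweep follows the schedule of the dynamic NSGA-II and costs at most $\tau\log\tau$ evaluations. Repeating it removes both the phase length and the maximum population size as parameters. Constants in our bounds may depend on $m$, $q$, and $\Lambda$.

### Performance Guarantees for Unimodal Problems

An *$\varepsilon$-constraint subproblem* asks to maximize one objective $f_j$ subject to $f\ge c$, for some $c\in\mathbb Z^m$. We call $f$ *$p$-unimodal* if, in each such subproblem, every feasible non-optimal point is mutated into a better feasible point with probability at least $p$.

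**Theorem 1.** *Let $f\colon\{0,1\}^n\to[0..W]^m$ be $p$-unimodal, and let $\alpha\le W$ be a scale. The dyadic NSGA-II reaches an error of less than $\alpha$ in $O(B\log B)$ expected evaluations, where*
$$B=(W/\alpha)^{m-1}(\alpha+\log 2W)/p.$$
*In particular, it covers the Pareto front in $\tilde O(W^{m-1}/p)$ expected evaluations.*

The fitness-level bound for one subproblem is $W/p$. For two objectives, the whole front thus costs only polylogarithmically more than this bound. The front may be convex, concave, or irregular, and non-optimal individuals may be non-dominated. The algorithm does not know $W$, $p$, or $\alpha$.

For example, LOTZ is $\frac1{en}$-unimodal. Suppose that $x$ is feasible and non-optimal in a subproblem for the leading ones. Flipping its first zero increases their number and keeps the trailing zeros, unless $x=1^u0^{n-u}$. In that case $n-u-1$ trailing zeros remain, which is at least as many as any point with more leading ones has. The other objective is symmetric. Theorem 1 therefore gives $O(n^2\log^2 n)$.

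All our upper bounds follow from four lemmas, which we prove in the appendix. The first shows that there are few leaders.

**Lemma 2.** *There is a constant $C_0$ such that, if the values of the non-dominated members of $S$ can be covered by $\ell$ axis-parallel cubes of side $\alpha$, then $S$ has at most $C_0\ell$ $\alpha$-leaders.*

For the other lemmas, fix $\lambda\in\Lambda$, and let $X$ be the set of all search points that maximize $\lambda\cdot f$. We write $s_\mu=s_\mu^X$, and $s_j$ for the slack of objective $j$. A population *settles* $\mu$ if it contains an $x\in X$ with $s_\mu(x)=0$.

A *goal* is a vector $\sigma\in(\mathbb N_0\cup\{\infty\})^\Lambda$. It is *$\alpha$-aligned* if its finite entries are multiples of $\alpha$. A point $x$ *meets* $\sigma$ if $x\in X$ and $s_\mu(x)\le\sigma_\mu$ for all $\mu$. A population meets $\sigma$ if one of its members does.

**Lemma 3.** *Let $R$ meet an $\alpha$-aligned goal $\sigma$ and settle every criterion whose entry in $\sigma$ is finite. Let $N/|\Lambda|$ be at least the number of $\alpha$-leaders of $R^\lambda$. Then for every $\mu$, $\mathrm{Select}(R,N)$ keeps an individual that minimizes $s_\mu$ among the members of $R$ meeting $\sigma$. If all entries of $\sigma$ are $0$ or $\infty$, then $N\ge N_0:=|\Lambda|C_0$ suffices.*

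We say that $\sigma$ *leads to* $\sigma'$ *with rate $p$* if the following holds. For every $x$ that meets the entrywise maximum $\max(\sigma,\sigma')$ and every $\mu$ with $s_\mu(x)>\sigma'_\mu$, mutating $x$ yields, with probability at least $p$, a point $y\in X$ such that
$$s_\mu(y)<s_\mu(x)\quad\text{and}\quad s_\nu(y)\le\max\{s_\nu(x),\sigma'_\nu\}\text{ for all }\nu.$$
The *length* of this transition is the number of pairs $(\mu,v)$ such that $\sigma'_\mu<v\le\sigma_\mu$ and $s_\mu$ takes the value $v$ on $X$.

**Lemma 4.** *Let $\sigma$ and $\sigma'$ be $\beta$-aligned, and let $\sigma$ lead to $\sigma'$ with rate $p$ and length $\ell$. Suppose that the population meets $\sigma$ and settles all criteria with a finite entry in $\sigma$ or $\sigma'$. Suppose also that the population size always suffices to protect all $\beta$-leaders of $R^\lambda$. Then after $t\ge2\ell/(qp)$ iterations, the population meets $\sigma'$ with probability at least $1-\exp(-qpt/8)$.*

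Let $J\subseteq\Lambda$, let $\alpha\le L$ be a scale, and let $A$ be the least scale larger than $L$. A *plan* is a sequence of goals $\sigma^A,\sigma^{A/2},\dots,\sigma^\alpha$ in which each $\sigma^\beta$ is $\beta$-aligned and infinite outside $J$.

**Lemma 5.** *Let $d\in\mathbb N$ be a constant, and consider a family of $(2L)^{O(1)}$ plans such that the following hold.*

*(a) For each scale $\beta\le L$, every set of pairwise incomparable values in $f(X)$ can be covered by $O((L/\beta)^d)$ cubes of side $\beta$.*

*(b) From any population, with any fixed size $N\ge N_0$, the algorithm settles $J$ and meets all first goals $\sigma^A$ in $O(T)$ expected iterations.*

*(c) In each plan, every $\sigma^{2\beta}$ leads to $\sigma^\beta$ with rate $p$ and length $O(\beta)$.*

*Then the dyadic NSGA-II reaches a population that settles $J$ and meets all last goals $\sigma^\alpha$ in $O(B\log B)$ expected evaluations, where*
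$$B=T+(L/\alpha)^d(\alpha+\log 2L)/p.$$
*The same holds simultaneously for a constant number of such families, possibly with different $\lambda$, when $B$ is the largest of their bounds.*

The reason for the speed-up is that scale $\beta$ needs $O((L/\beta)^d)$ individuals but only about $\beta/p$ iterations. Long distances are covered while the population is small.

## 5 Using Weighted Sums

Theorem 1 uses the same probability $p$ for all improvements, but on many problems it is much easier to move along the front than to reach it. The sets $R^\lambda$ with $\lambda\ne0$ let the algorithm exploit this. Our plans approach each target from the boundary of its face, because mutation moves away from the boundary much faster than towards it.

### Performance Guarantees for the Benchmarks

**Theorem 6.** *Let $m=2d$ and $(1,\dots,1)\in\Lambda$. The expected runtime of the dyadic NSGA-II for covering the Pareto front is*

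- *$O(n^d\log^2 n)$ on $m$OMM and $m$COCZ,*
- *$O(n^{d+1}\log^2 n)$ on $m$LOTZ, and*
- *$O(kn^k\log n+M\log^2 n)$ on $m$OJZJ$_k$.*

*On $m$OMM and $m$COCZ, for each scale $\alpha\le L$, an error of less than $\alpha$ is reached in $O(n^d\alpha^{1-d}\log^2 n)$ expected evaluations.*

The $(1+1)$ EA needs $\Theta(n^k)$ evaluations on a single Jump function with $k\ge2$ [Droste et al., 2002]. On $m$OJZJ$_k$, we essentially pay this cost once, plus the size of the front. The proof of Theorem 6 also covers static populations.

**Corollary 7.** *Run the same selection with any static size $N$ on $m$OMM or $m$COCZ. After $O(n\log n)$ expected iterations, the error is $O(n/N^{1/d})$, and this bound holds forever after.*

An error of $r$ on $m$OMM requires $\lceil(L+1)/(2r+1)\rceil^d$ individuals [Tu et al., 2027, Lemma 8]. The population is thus used optimally up to constant factors.

### Performance Guarantees for Linear Problems

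Fix a finite set $D\subseteq\mathbb Z^m$ and a constant $\gamma>0$. A *dense linear problem* is a function $f(x)=f(0)+\sum_i x_ia_i$ in which all $a_i$ lie in $D$ and each *type* $\delta\in D$ occurs $n_\delta\ge\gamma n$ times. Examples are $m$OMM and $m$COCZ. If the $a_i$ are drawn independently from a fixed distribution with finite support in $\mathbb Z^m$, the instance is dense with probability $1-e^{-\Omega(n)}$.

A face of a polytope is *efficient* if it is the set of maximizers of a strictly positive weight vector. Let $d\le m-1$ be the largest dimension of an efficient face of the convex hull of $f(\{0,1\}^n)$. We assume $d\ge1$.

**Theorem 8.** *There is a constant $K=K(D)$ such that, if $[0..K]^m\subseteq\Lambda$, the dyadic NSGA-II reaches an error of $O(1)$ on every dense linear problem in $O(n^d\log^2 n)$ expected evaluations.*

The difficulty is that an objective value does not determine which bits are set, and the selection may keep any solution with that value. We show that every solution meeting a suitable goal admits an improving move that flips constantly many bits, each of a kind that is available $\Omega(n)$ times.

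### Performance Guarantees for Spanning Trees

Let $(V,E)$ be a connected graph with $n$ edges and weights $w_1,w_2\colon E\to[1..w]$, where $w\ge2$ is a constant. A bit string $x$ is a set of edges, with $c(x)$ connected components. We maximize
$$f_j(x)=-w_j(x)-(w+1)(c(x)-1),\qquad j=1,2.$$

**Theorem 9.** *If $[0..w-1]^2\subseteq\Lambda$, then in $O(n^2\log^2 n)$ expected evaluations, the dyadic NSGA-II reaches a population that has error at most $w-2$ and contains all extreme points of the Pareto front. For $w=2$, it covers the front.*

Here the extreme points are the vertices of the efficient faces of the convex hull of the tree values. The bound exceeds the classic $O(n^2\log n)$ guarantee of the $(1+1)$ EA for one minimum spanning tree [Neumann and Wegener, 2007] by a logarithmic factor, although the front can have $\Omega(|V|)$ points.

## 6 Lower Bounds

An algorithm is *mutation-based* if each point it evaluates is uniformly random or a bit-wise mutant of an earlier point. It is *static* if it starts with $N$ random individuals and, in each iteration, creates $N$ mutants of members of the population and keeps $N$ of the parents and offspring. In both cases the selection is arbitrary.

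**Theorem 10.** *The following lower bounds hold for the expected runtime.*

1. *On $m$OMM and $m$COCZ, for $1\le\alpha\le L/16$, every mutation-based algorithm needs $\Omega(n^d\alpha^{1-d})$ evaluations to reach an error of less than $\alpha$.*
2. *On $m$LOTZ, every mutation-based algorithm needs $\Omega(n^{d+1})$ evaluations to cover the front.*
3. *On a dense linear problem, every algorithm needs $\Omega(n^d)$ evaluations to reach an error of $O(1)$, and every static algorithm needs $\Omega(n^{d+1}/\log n)$.*

By the first item, the dyadic NSGA-II is nearly optimal at all these accuracies at once. By the third, the dynamic population size is essential. The argument for static algorithms is the standard one from parallel black-box complexity [Badkobeh et al., 2014].

## 7 Conclusion

With a selection that is elitist at every resolution, a growing population refines the Pareto front from coarse to fine. We proved that this removes the product from the runtime for general unimodal problems, the standard many-objective benchmarks, dense linear problems, and bi-objective spanning trees with bounded weights. In several of these cases, only logarithmic factors remain to be gained with mutation.

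Our constants grow quickly with $m$ and $|\Lambda|$, and we have not evaluated the algorithm empirically. It would be interesting to remove the density assumption from Theorem 8 and to extend Theorem 9 to more objectives.

## A Mathematical Tools

**Chernoff bound** (see [Doerr, 2020]). Suppose that each of $t$ trials succeeds with probability at least $r$, conditional on the earlier ones. Then the probability of at most $tr/2$ successes is at most $\exp(-tr/8)$.

**Fitness levels.** Suppose that the best value of an integer quantity in the population never worsens, and that mutation improves a best individual of value $v$ with probability at least $p_v$. Then the optimum is reached in at most $\sum_v1/(qp_v)$ expected iterations. For $N\ge N_0$, this applies to $\lambda\cdot f$, because $R^\lambda$ always has a leader. By Lemma 3, it also applies to $s_\mu$ among the individuals meeting a goal with entries in $\{0,\infty\}$, provided that the criteria with entry $0$ are settled.

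**Error bound** [Hoffman, 1952]. For each real matrix $G$, there is a constant $H$ with the following property. If the system $Gy\le b$ is feasible and $y'$ violates each inequality by at most $\eta$, then the system has a solution $y$ with $\|y-y'\|_\infty\le H\eta$.

**Efficient faces** [Isermann, 1974]. A point of a polytope that is not strictly dominated within the polytope lies on an efficient face. Hence every point of the polytope is weakly dominated by a point of an efficient face.

**Exchanges** [Brualdi, 1969]. For spanning trees $x$ and $y$, there is a bijection $\pi\colon y\setminus x\to x\setminus y$ such that $x+a-\pi(a)$ is a spanning tree for each $a\in y\setminus x$.

## B Runtime Guarantees for Unimodal Problems

### Proof of Lemma 2

Leaders are non-dominated, so their values lie in the $\ell$ cubes. Within one cube, $s_\nu^S$ varies by at most $\|\nu\|_1\alpha$, so $\lceil s_\nu^S\rceil_\alpha$ takes at most $\|\nu\|_1+1$ values. Individuals with the same rounded slacks have the same comparison set, so at most $|\Lambda|$ of them are leaders. We may thus take $C_0=|\Lambda|\prod_{\nu\in\Lambda}(\|\nu\|_1+1)$. ∎

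### Proof of Lemma 3

Since $R$ meets $\sigma$, we have $R^\lambda=R\cap X$. For a settled criterion, the slack in $R^\lambda$ equals the slack in $X$. Let $x$ be the best by $\mu$ among the members of $R$ meeting $\sigma$. For each $y$ in the comparison set of $x$ in $R^\lambda$ and each finite entry $\sigma_\nu$, alignment gives
$$s_\nu(y)\le\lceil s_\nu(x)\rceil_\alpha\le\sigma_\nu.$$
So $y$ meets $\sigma$, and therefore $x$ is an $\alpha$-leader. The $\alpha$-leaders are exactly the individuals with dyadic crowding distance at least $\alpha$, and by assumption all of them are protected.

A goal with entries in $\{0,\infty\}$ is aligned at every scale. For a sufficiently large scale, one cube covers $f(R)$, so there are at most $C_0$ leaders by Lemma 2. ∎

### Proof of Lemma 4

Settled criteria stay settled, by Lemma 3 applied to the goal with all entries $\infty$. We maintain a goal $\rho$ that the population meets, initially $\max(\sigma,\sigma')$, and treat the criteria in a fixed order.

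For the current criterion $\mu$, consider the least value of $s_\mu$ among the individuals meeting $\rho$. As soon as it is at most $\sigma'_\mu$, we set $\rho_\mu:=\sigma'_\mu$ and pass to the next criterion. Throughout, $\rho$ is $\beta$-aligned and lies between $\sigma'$ and $\max(\sigma,\sigma')$.

By Lemma 3, this least value never increases. While it exceeds $\sigma'_\mu$, it decreases in each iteration with probability at least $qp$, because the offspring $y$ in the definition of the rate again meets $\rho$. Each decrease uses up one of the $\ell$ pairs counted by the length. So after at most $\ell$ decreases, we have $\rho=\sigma'$, and this goal remains met. The Chernoff bound completes the proof. ∎

### Proof of Lemma 5

For each scale $\beta\in[\alpha,A]$, let $N_\beta=C_1(A/\beta)^d$, where $C_1\ge N_0$ is a constant power of two. By (a) and Lemma 2, we can choose $C_1$ such that every population size of at least $N_\beta$ protects all $\beta$-leaders of $R^\lambda$ once $X$ has been reached. For $\beta=A$, we use (a) at scale $A/2$. The sizes $N_\beta$ are distinct powers of two, and they increase as $\beta$ decreases.

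Fix a constant $\eta>0$. Consider a sweep with $\tau\ge CB$, for a large constant $C$, started from any population. The phase of size $N_A$ has $\tau/C_1$ iterations. By (b) and Markov's inequality, it settles $J$ and meets all first goals with probability at least $1-\eta/2$. By Lemma 3, from then on, a $\beta$-aligned goal of a plan that is met at a population size of at least $N_\beta$ remains met for the rest of the sweep.

The function $(L/\beta)^d(\beta+\log2L)$ is non-increasing in $\beta$. For $\beta<A$, the phase of size $N_\beta$ therefore has at least $C'(\beta+\log2L)/p$ iterations, where $C'$ can be made any constant by increasing $C$. By (c) and Lemma 4, this phase takes a given plan from $\sigma^{2\beta}$ to $\sigma^\beta$ with failure probability at most $(2L)^{-qC'/8}$. There are $(2L)^{O(1)}$ plans and at most $\log2L$ transitions in each. For large $C$, a union bound shows that the sweep succeeds with probability at least $1-\eta$. We choose $\eta$ such that it succeeds for all families at once with probability at least $3/4$.

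Let $\tau_0=O(B)$ be the first budget that is at least $CB$. The sweeps up to this one cost $O(\tau_0\log\tau_0)$ evaluations. The $i$-th sweep after it is needed with probability at most $4^{-i}$ and costs at most $2^i\tau_0(i+\log\tau_0)$. The expected total is $O(B\log B)$. ∎

### Proof of Theorem 1

We apply Lemma 5 with $\lambda=0$, $L=W$, and $d=m-1$, and let $J$ consist of the unit vectors. For each Pareto-optimal point $z$, we use the plan $\sigma_j^\beta=\lceil s_j(z)\rceil_\beta$. There are at most $(W+1)^m$ distinct plans. A point $x$ that meets $\sigma^\alpha$ satisfies $f_j(x)>f_j(z)-\alpha$ for all $j$.

For (a), partition $[0..W]^m$ into half-open cubes of side $\beta$. If the indices of two cubes differ by a positive multiple of $(1,\dots,1)$, all values in one strictly dominate all values in the other. Incomparable values thus occupy at most one cube on each of the at most $m(W/\beta+1)^{m-1}$ diagonals.

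For (b), fitness levels show that each objective is settled in $O(W/p)$ expected iterations. Since $A>W$, a first goal only demands $s_j=0$ for those $j$ with $s_j(z)=0$, and there are at most $2^m$ such demands. We bring these slacks to zero one after another, keeping the earlier zeros as constraints. The point $z$ is feasible in each of these subproblems, so each takes $O(W/p)$ expected iterations. Hence $T=W/p$, which is at most $(W/\alpha)^{m-1}\alpha/p$.

For (c), let $s_j(x)>\sigma^\beta_j$. Consider maximizing $f_j$ subject to $s_i\le\max\{s_i(x),\sigma_i^\beta\}$ for all $i$. Both $x$ and $z$ are feasible, and $z$ is better. So $p$-unimodality gives rate $p$. The length is at most $m\beta$. ∎

## C Runtime Guarantees Using Weighted Sums

### Proof of Theorem 6

We apply Lemma 5 with $\lambda=(1,\dots,1)$ and let $J$ consist of the unit vectors. On all four benchmarks, $X$ is the set of Pareto-optimal points. Each $x\in X$ has a *position* $u(x)\in U^d$, which lists the numbers of ones in its blocks. Here $U=\{0,L\}\cup[k..L-k]$ for $m$OJZJ$_k$, and $U=[0..L]$ otherwise. The slacks are $s_{2i-1}=L-u_i$ and $s_{2i}=u_i$. Condition (a) follows.

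A *step* moves one coordinate of the position to an adjacent element of $U$ and stays in $X$. Steps have the following probabilities.

- On $m$OMM and $m$COCZ, a step from $u$ has probability at least $(L-u)/(en)$ upwards and $u/(en)$ downwards.
- On $m$LOTZ, each step has probability at least $1/(en)$.
- On $m$OJZJ$_k$, steps within $[k..L-k]$ are as on $m$OMM. Steps to $0$ or $L$ have probability at least $1/(en^k)$, and steps from $0$ or $L$ at least $\binom Lk/(en^k)$.

Call a step *inward* if it goes up and ends at or below $L/2$, or goes down and ends at or above $L/2$. In the three cases, inward steps have probability at least $p=\Omega(1)$, $p=\Omega(1/n)$, and $p=\Omega(\binom Lk/n^k)$, respectively.

**Plans.** For each target $u^\alpha\in U^d$, we define $u^{2\beta}$ from $u^\beta$ coordinate by coordinate. If $u_i^\beta\le L/2$, let $u_i^{2\beta}$ be the largest element of $U$ that is at most $\max\{0,u_i^\beta-2\beta\}$. Otherwise, proceed symmetrically towards $L$. Let $\sigma^\beta$ consist of the slacks of $u^\beta$, rounded up to multiples of $\beta$. Meeting all last goals gives an error of less than $\alpha$. Since $A>L$, each $u^A$ is a corner in $\{0,L\}^d$, and $\sigma^A$ demands exactly this corner.

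**Condition (b).** Outside $X$, a single bit flip increases the sum of the objectives. On $m$COCZ, we flip a zero in the first half, which leads to $X$ in $O(n\log n)$ expected iterations. On $m$LOTZ, we flip the first zero of a non-optimal block, which gives $O(n^2)$. On $m$OJZJ$_k$, we flip any of the at least $L/2$ majority bits of a non-optimal block, which gives $O(n)$.

We then settle the objectives and reach the $2^d$ corners by steps, one coordinate at a time. Summing the reciprocal step probabilities gives $T=n\log n$, $T=n^2$, and $T=n^k$ in the three cases.

**Condition (c).** Consider a coordinate with $u:=u_i^\beta\le L/2$, and let $u':=u_i^{2\beta}$. The other case is symmetric. Either $u'=0$ or $u'\le u-2\beta$, so
$$\sigma_{2i}^{2\beta}=\lceil u'\rceil_{2\beta}\le u\le\sigma_{2i}^\beta.$$
A point $x$ meeting $\max(\sigma^{2\beta},\sigma^\beta)$ can thus violate $\sigma^\beta$ in this block only in objective $2i-1$, and then $u_i(x)<u$. The upward step from $u_i(x)$ ends at or below $u$. It is therefore inward, lowers $s_{2i-1}$, and keeps $s_{2i}\le\sigma_{2i}^\beta$. So the rate is $p$.

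The positions that count towards the length lie in $U\cap(u'-2\beta,u)$. By the choice of $u'$, this set is contained in $(u'-2\beta,u']\cup(u-2\beta,u)$. The length is thus at most $4d\beta$.

**Runtimes.** Lemma 5 applies with $B=O(T+(n/\alpha)^d(\alpha+\log n)/p)$. This gives the claims for $m$OMM, $m$COCZ, and $m$LOTZ. For $m$OJZJ$_k$, let $\alpha=1$. If $k\le d$, then $p=\Omega(1)$ and $M=\Theta(n^d)$, so $B=O(M\log n)$. If $k>d$, then $\binom Lk\ge\binom L{d+1}=\Omega(n^{d+1})$, so $B=O(n^k)$. ∎

### Proof of Corollary 7

We use the plans above and the sizes $N_\beta$ from the proof of Lemma 5. If $N<N_{A/2}$, then $N=O(1)$ and the claim is trivial. Otherwise, let $\alpha$ be the least scale with $N_\alpha\le N$. Then either $\alpha=1$, which corresponds to error $0$, or $\alpha=O(n/N^{1/d})$.

All stages in the proof of Lemma 5 can be run with size $N$. Together they take $O(T+\sum_\beta(\beta+\log n))=O(n\log n)$ iterations and succeed with probability at least $3/4$, from any population. Repeating the argument gives the bound in expectation. By Lemma 3, the last goals remain met. ∎

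### Proof of Theorem 8

**Faces.** For a positive vector $\lambda$, the set $X$ fixes all bits whose type satisfies $\lambda\cdot\delta\ne0$. It leaves free the bits with types in $D_\lambda=\{\delta\in D:\lambda\cdot\delta=0\}$. The efficient face $F=\operatorname{conv}f(X)$ is thus a translate of $\sum_{\delta\in D_\lambda}[0,n_\delta]\,\delta$. It depends only on the signs of the products $\lambda\cdot\delta$, and each possible sign pattern is attained by a positive integer vector.

Each facet of $F$ is parallel to the span of a subset of $D_\lambda$. The outer normals of the facets can therefore be chosen from a finite set of integer vectors that depends only on $D$. Adding a multiple of $\lambda$ makes them non-negative. Hence, for large enough $K=K(D)$, the set $\Lambda$ contains a positive vector $\lambda$ for each efficient face such that, with the slacks extended affinely to the objective space,
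$$F=\{y\in\operatorname{aff}F: s_\nu(y)\ge0\text{ for all }\nu\in\Lambda\}.\tag{1}$$

Every Pareto optimum is weakly dominated by a point of some such $F$, and every point of $F$ is within distance $O(1)$ of $f(X)$. It thus suffices to approximate each $z\in f(X)$, for each of these constantly many $\lambda$. We apply Lemma 5 with $J=\Lambda$ and $L=\max_\nu\sum_{\delta\in D} n_\delta|\nu\cdot\delta|=\Theta(n)$, which bounds all slacks. Condition (a) holds because $F$ has dimension at most $d$ and diameter $O(n)$.

**Plans.** Fix a point of $X$ with value $z$. For $\delta\in D_\lambda$, let $t_\delta$ be its number of ones of type $\delta$, and let $r_\delta=\min\{t_\delta,n_\delta-t_\delta\}$. Let $z^\beta\in f(X)$ be the value obtained by moving each $t_\delta$ by $\min\{2\beta,r_\delta\}$ towards the nearer end of $[0,n_\delta]$. Then $\|z^\beta-z\|=O(\beta)$.

Call a criterion $\nu$ *near* if $s_\nu(z)<\gamma n/2$, and *far* otherwise. The slack $s_\nu(z)$ is the sum, over $\delta\in D_\lambda$, of $|\nu\cdot\delta|$ times the distance of $t_\delta$ from the end that $\nu$ prefers. If $\nu$ is near and $\nu\cdot\delta\ne0$, this end is the nearer one. For near $\nu$, we thus have
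$$s_\nu(z^\beta)=\sum_{\delta\in D_\lambda}|\nu\cdot\delta|\max\{0,r_\delta-2\beta\}.$$
So $s_\nu(z^{2\beta})$ is either $0$ or at most $s_\nu(z^\beta)-2\beta$. In both cases,
$$\lceil s_\nu(z^{2\beta})\rceil_{2\beta}\le s_\nu(z^\beta).\tag{2}$$

With an integer constant $H$ chosen below, we define
$$\sigma^\beta_\nu=\begin{cases}\lceil s_\nu(z^\beta)\rceil_\beta&\text{if $\nu$ is near,}\\ \lceil s_\nu(z^\beta)\rceil_\beta+(H+1)\beta&\text{if $\nu$ is far.}\end{cases}$$
There are polynomially many plans, and all transitions have length $O(\beta)$. A point $x$ that meets $\max(\sigma^{2\beta},\sigma^\beta)$ satisfies $f_j(x)\ge z_j-O(\beta)$ for all $j$. Since $\lambda\cdot f(x)=\lambda\cdot z$ and $\lambda$ is positive, it follows that
$$\|f(x)-z\|=O(\beta).\tag{3}$$
In particular, a last goal at a constant scale guarantees distance $O(1)$ from $z$.

**Condition (b).** If a criterion is $r$ below its optimum, then $\Omega(r)$ single bit flips improve it. This holds in $\{0,1\}^n$ and within $X$. So reaching $X$ and settling $\Lambda$ takes $O(n\log n)$ expected iterations.

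Since $A>L$, the first goal only demands that all near slacks be $0$, and a point $v\in X$ with value $z^A$ satisfies this demand. Each bit flip within $X$ that improves a near criterion sets the bit as in $v$, so it worsens no near criterion. We can thus bring the near slacks to zero one after another. There are only constantly many distinct such demands, so $T=n\log n$.

**Condition (c).** Let $x$ meet $\max(\sigma^{2\beta},\sigma^\beta)$, and let $s_\mu(x)>\sigma^\beta_\mu$. By (2), $s_\nu(x)\le\sigma^\beta_\nu$ for all near $\nu$. In particular, $\mu$ is far. We first find a good direction and then a likely mutation that follows it.

Consider the following linear system in $y$. We require $y\in F$, in the form (1). For each near $\nu$, we require $s_\nu(y)\ge s_\nu(x)$, with equality if $s_\nu(x)>\sigma_\nu^\beta-\beta$.

This system has the solution $f(x)$. The point $z^\beta$ lies in $F$ and violates each other constraint by less than $\beta$, because $\sigma_\nu^\beta-\beta<s_\nu(z^\beta)\le\sigma_\nu^\beta$ for near $\nu$. Only finitely many coefficient matrices can occur, all determined by $D$ and $\Lambda$. By Hoffman's bound, there is a constant $H$ and a solution $y$ with $|s_\nu(y)-s_\nu(z^\beta)|\le H\beta$ for all $\nu$.

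The direction $\Delta=y-f(x)$ has the following properties.

- (i) $\mu\cdot\Delta=s_\mu(x)-s_\mu(y)>\beta$.
- (ii) $\nu\cdot\Delta\le0$ for all near $\nu$.
- (iii) If $\nu\cdot\Delta<0$, then $s_\nu(x)\le\sigma_\nu^\beta-\beta$.

For near $\nu$, property (iii) follows from the equality constraints. For far $\nu$, it follows from $s_\nu(x)<s_\nu(y)\le s_\nu(z^\beta)+H\beta$.

By (3), there is a constant $C_2$ such that $|s_\nu(x)-s_\nu(z)|\le C_2\beta$ and $|\nu\cdot\Delta|\le C_2\beta$ for all $\nu$. Let $\theta=\gamma n/(4C_2\beta)$. We claim that $f(x)+\theta\Delta\in F$. If $\theta\le1$, this holds by convexity. If $\theta>1$, then each far slack of $x$ is at least $\gamma n/2-C_2\beta\ge\gamma n/4\ge\theta|\nu\cdot\Delta|$. The near slacks do not decrease along $\Delta$, by (ii). So (1) gives the claim.

Consequently, $\theta\Delta=\sum_{\delta\in D_\lambda}u_\delta\delta$ for reals $u_\delta$ such that $x$ has at least $u_\delta$ zeros and at least $-u_\delta$ ones of type $\delta$. We decompose $u$ in a sign-preserving way, in the manner of Graver [1975]. For $g\in\mathbb R^{D_\lambda}$, write $\bar g=\sum_\delta g_\delta\delta$. Consider the cone of all $g$ such that each $g_\delta$ is zero or has the sign of $u_\delta$, and each $\nu\cdot\bar g$ is zero or has the sign of $\nu\cdot\Delta$.

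This is one of finitely many rational polyhedral cones determined by $D$ and $\Lambda$. Fix a finite set of integer generators for each of them, and let the constant $\Gamma$ bound $|\nu\cdot\bar g|$ for all $\nu$ and all generators $g$. Write $u=\sum_g c_gg$ with $c_g\ge0$. By (i), $\mu\cdot\bar u\ge\theta\beta=\Omega(n)$. Hence some generator $g$ has $\mu\cdot\bar g>0$ and $c_g=\Omega(n)$.

Since the signs agree, $|u_\delta|\ge c_g|g_\delta|$ for all $\delta$. So $x$ has $\Omega(n)$ zeros of type $\delta$ whenever $g_\delta>0$, and $\Omega(n)$ ones whenever $g_\delta<0$. With probability $\Omega(1)$, mutation flips exactly $|g_\delta|$ of these bits for each $\delta$, and no other bit.

The resulting offspring lies in $X$ and has a smaller slack $s_\mu$. A slack $s_\nu$ increases only if $\nu\cdot\Delta<0$, and then by at most $\Gamma$. By (iii), it stays at most $\sigma_\nu^\beta$ when $\beta\ge\Gamma$.

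Thus (c) holds with $p=\Omega(1)$ if $\alpha$ is the least scale that is at least $\Gamma$. Lemma 5 applies with $B=O(n^d\log n)$. ∎

### Proof of Theorem 9

**Segments.** If $x$ is not a spanning tree, then adding an edge between two components or removing an edge from a cycle improves both objectives. Hence all Pareto-optimal points, and all maximizers of a positive weight vector, are trees.

For trees $x$ and $y$, the exchanges given by Brualdi's bijection change $f$ by vectors that sum to $f(y)-f(x)$. Each has entries of absolute value at most $w-1$. If both trees maximize $\lambda\cdot f$, then none of these exchanges increases $\lambda\cdot f$ and their total change is zero. So all of them preserve $\lambda\cdot f$.

The efficient faces of the convex hull of the tree values form a polygonal chain or a single point. Apply the previous paragraph to the two ends of a segment of the chain. Some exchange has a non-zero change $(\delta_1,\delta_2)$ parallel to the segment. The segment is therefore the face of $\lambda=(|\delta_2|,|\delta_1|)\in[1..w-1]^2$. We apply Lemma 5 to each such $\lambda$, with $d=\alpha=1$, and let $J$ consist of the unit vectors. If the front is a single point, we use $\lambda=(1,1)$, $L=p=1$, and no plans.

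In slack coordinates, the segment runs from $(0,L_2)$ to $(L_1,0)$, where $\lambda_1L_1=\lambda_2L_2$. Let $L=\max\{L_1,L_2\}=O(n)$. Then $L_1,L_2\ge L/w$, and condition (a) holds.

**Condition (b).** Suppose that $\lambda\cdot f(x)$ is $r=O(n)$ below its optimum. If $x$ is not a tree, a single flip improves it. If it is a tree, $\Omega(r)$ exchanges do. In both cases, an improvement has probability $\Omega(r/n^2)$. Within $X$, there are likewise at least $s_j(x)/(w-1)$ exchanges that lower $s_j$.

Reaching $X$ and settling both objectives thus takes $O(T)$ expected iterations for $T=n^2\log n$. It yields both ends of the segment, which will meet all first goals. Over all segments, these ends are the extreme points.

**Plans.** Let $y$ be a real point of the segment, in slack coordinates. By symmetry, assume $y_2\le L_2/2$, so that $y_1\ge L_1/2$. Set $y^1=y$, and let $y^{2\beta}$ be the point of the segment with second slack $\max\{0,y_2^\beta-w-2\beta\}$. Let
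$$\sigma_j^\beta=\big\lceil\lceil y_j^\beta\rceil+w-2\big\rceil_\beta,$$
except that $\sigma_2^\beta=0$ if $y_2^\beta=0$. Then $y^A=(L_1,0)$, and the trees at this end meet $\sigma^A$.

We use one plan for each value of $(\lceil y_1\rceil,\lceil y_2\rceil)$, which gives at most $(L+1)^2$ plans. Every Pareto optimum $z$ is weakly dominated by a point $y$ of some segment. Since $z$ is integral, a tree $x$ meeting the corresponding last goal has $f_j(x)\ge z_j-(w-2)$ for both $j$.

**Condition (c).** By construction, $\sigma_2^{2\beta}\le y_2^\beta\le\sigma_2^\beta$. If $y_2^\beta=0$, every point meeting $\max(\sigma^{2\beta},\sigma^\beta)$ already meets $\sigma^\beta$. Otherwise, such a point $x$ can violate only the first entry, and then
$$s_1(x)\ge y_1^\beta+w-1\ge L_1/2.$$
There are $\Omega(L)$ exchanges within $X$ that lower $s_1$, each by at most $w-1$. After any of them, $s_1\ge y_1^\beta$ and hence $s_2\le y_2^\beta\le\sigma_2^\beta$. The rate is therefore $p=\Omega(L/n^2)$. The length is $O(\beta)$, because $y_1^{2\beta}-y_1^\beta\le w(w+2\beta)$.

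Lemma 5 applies with $B=O(n^2\log n+L\log(2L)\cdot n^2/L)=O(n^2\log n)$. ∎

## D Lower Bounds

### Proof of Theorem 10

**Item 1.** Define the position of any search point as the vector of the numbers of ones in its $d$ blocks. A point that approximates a Pareto optimum with error less than $\alpha$ has a position within $\ell_\infty$-distance $\alpha$ of that of the optimum.

Take as targets the positions in $[0,L/8]^d$ whose coordinates are multiples of $4\alpha$. There are at least $(L/(32\alpha))^d$ of them. Let $\operatorname{dist}(u)$ be the least distance from target $u$ to the position of an evaluated point, and let
$$\Phi=\sum_u\max\{0,2\alpha-\operatorname{dist}(u)\}.$$

A new point affects at most one summand. If it is a mutant, it increases $\Phi$ by at most the number of flipped bits, whose expectation is $1$. A uniformly random point can increase $\Phi$ only if its first block has at most $L/4$ ones, which has probability $e^{-\Omega(n)}$. So each evaluation increases $\Phi$ by at most $1$ in expectation.

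Initially $\Phi=0$, and an error of less than $\alpha$ requires $\Phi\ge\alpha(L/(32\alpha))^d$. The claim follows by optional stopping.

**Item 2.** Each of the $M$ Pareto optima is attained by a single string, whose blocks have the form $1^u0^{L-u}$. Two such strings within Hamming distance $h$ of a point $x$ differ by at most $2h$ in each $u$. So at most $(2h+1)^d$ of them lie within distance $h$ of $x$.

A mutation thus creates a new Pareto optimum with probability at most $\sum_{h\ge1}(2h+1)^dn^{-h}=O(1/n)$. A uniformly random point is one with probability $M2^{-n}=O(1/n)$. Hence $\Omega(Mn)$ evaluations are needed in expectation.

**Item 3.** An efficient face of dimension $d$, with positive normal $\lambda$, contains $\Omega(n^d)$ Pareto optima. Suppose that $x$ approximates one of them, $z$, with error $O(1)$. Since $\lambda\cdot f(x)\le\lambda\cdot z$, we get $\|f(x)-z\|=O(1)$. Each individual therefore serves only $O(1)$ of these optima, and the population must have $\Omega(n^d)$ members.

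For a static algorithm, this means $N=\Omega(n^d)$. If $N>n^{d+1}$, the initialization already costs as much as claimed, so assume $N\le n^{d+1}$. Choose a type $\delta$ and an objective $j$ with $\delta_j\ne0$. An error of $O(1)$ requires an individual in which all but $O(1)$ bits of type $\delta$ are set optimally for $f_j$.

With probability $1-o(1)$, every initial individual has at least $\gamma n/4$ of these bits set wrongly. A mutation flips more than $\log n$ bits with probability $n^{-\omega(1)}$, so with probability $1-o(1)$, none of the first $nN$ mutations does. In this case $\Omega(n/\log n)$ iterations are needed, each with $\Omega(n^d)$ evaluations. ∎
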